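# Smoothed LR-GLM: Low-Rank Bayesian Inference with Error Governed by the Next $M$ Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian generalized linear models (GLMs) are costly to fit when observations and covariates are both numerous. LR-GLM (Trippe et al., 2019) lowers the cost by truncating the design matrix to rank $M$. Its squared-error guarantee for logistic regression is of order $N\bar\lambda_1^2$, where $N$ is the sample size and $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ are the discarded singular values. Later subspace methods have guarantees of order $\sum_i\bar\lambda_i^2$, a sum over the whole discarded spectrum. We show that two inexpensive corrections to LR-GLM give error of order $\sum_{i\le M}\bar\lambda_i^4$, with no further dependence on the sample size, the dimension, or the retained singular values. The result holds on average over data from the model, for Gaussian priors and every canonical GLM with bounded variance function. It controls the posterior of the retained coordinates and the posterior mean of any coefficient, relative to exact Bayesian inference. We prove a matching lower bound for every sufficiently small discarded spectrum. We also show that uncorrected LR-GLM admits no such guarantee.

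## 1 Introduction

A geneticist studying a disease may record many thousands of variants for each of many thousands of people. The resulting design matrix often has a few large singular values and a long tail of small ones. A Bayesian GLM quantifies the uncertainty about each effect, and a low-rank approximation of the design makes inference affordable. The analyst then needs to know how much of the tail can be ignored.

Existing theory asks that the tail be small in aggregate. This requirement can force the rank to be comparable to the sample size, even when no single discarded direction matters.

We show that the aggregate is the wrong criterion for posterior means and low-dimensional marginals. We average each log-likelihood term over the discarded part of its linear predictor, and we recover the full mean with one more pass through the data. Both operations are known, and our contribution is their analysis. The guarantee has three properties: (1) *independence of problem size:* only the first $M$ discarded singular values enter; (2) *higher order:* they enter through fourth powers instead of squares; and (3) *optimality:* no method based on the same summary of the design has a better rate for the retained coordinates.

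## 2 Bayesian inference in GLMs

Let $X\in\mathbb R^{N\times D}$ have rows $x_n^\top$, let $Y\in\mathbb R^N$ hold the responses, and take the prior $\beta\sim\mathcal N(0,\Sigma_\beta)$ with $\Sigma_\beta\succ0$. Given $\beta$, the responses are independent, with densities
$$p(y_n\mid\beta)=\exp\{y_nx_n^\top\beta-\psi_n(x_n^\top\beta)\}$$
relative to fixed base measures. We assume throughout that each $\psi_n$ is finite on $\mathbb R$ and that $0<\psi_n''\le1$. Any other bound $L$ reduces to this case on replacing $(X,Y)$ by $(\sqrt LX,Y/\sqrt L)$. The class includes linear, logistic and binomial regression, with arbitrary known offsets. We write $\mu=\mathbb E[\beta\mid Y]$, and $\psi'(a)$ for the vector with entries $\psi_n'(a_n)$.

Let $U\in\mathbb R^{D\times M}$ have orthonormal columns, and let $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ be the singular values of $X-XUU^\top$, padded with zeros. Usually $U$ holds the top right singular vectors of $X$, but our upper bounds hold for any $U$ chosen without reference to $Y$.

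**Table 1.** Orders of squared error or divergence for logistic regression with $\Sigma_\beta=I$ and $\bar\lambda_1\le1$.

| Result | Quantity | Data | Bound |
|---|---|---|---|
| Trippe et al. (2019) | posterior mode | every $Y$ | $N\bar\lambda_1^2$ |
| Cui & Zahm (2021) | full posterior | average | $\sum_{i\le D-M}\bar\lambda_i^2$ |
| Theorem 5.4 | posterior mean | every $Y$ | $N\bar\lambda_1^4$ |
| Theorem 5.1 | retained marginal; mean of any coefficient | average | $\sum_{i\le M}\bar\lambda_i^4$ |

**Related work.** LR-GLM substitutes $XUU^\top$ for $X$. Trippe et al. (2019, Theorems 4.1 and 5.2) bound the resulting error in the mean for conjugate models and in the mode for other GLMs. Both bounds have leading factor $\bar\lambda_1$. For the mode, dual recovery (Zhang et al., 2014) gains another factor of $\bar\lambda_1$ (Lacotte & Pilanci, 2022). Spantini et al. (2015) and Lie et al. (2026) treat linear Gaussian models.

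For non-Gaussian posteriors, the closest results concern likelihood-informed subspaces (Cui & Zahm, 2021; Zahm et al., 2022; Cui & Tong, 2022). They bound the error in the full posterior through the trace of the discarded part of an information matrix, and the bounds they imply for means and marginals inherit this trace. One variant reproduces the retained marginal exactly, but it needs a $(D-M)$-dimensional integral of the full likelihood at each evaluation. A trace also governs the error of the full process in sparse variational Gaussian process regression (Burt et al., 2019). We know of no earlier bound for non-conjugate GLMs that is free of both $N$ and the length of the spectral tail.

## 3 Smoothed LR-GLM

Standardize the retained coordinates as $\gamma=(U^\top\Sigma_\beta U)^{-1/2}U^\top\beta$, and set
$$\Gamma=\Sigma_\beta U(U^\top\Sigma_\beta U)^{-1/2},\qquad \Sigma_\perp=\Sigma_\beta-\Gamma\Gamma^\top,\qquad A=X\Gamma,\qquad K=X\Sigma_\perp X^\top .$$
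Under the prior, $X\beta=A\gamma+z$, where $\gamma\sim\mathcal N(0,I_M)$ and $z\sim\mathcal N(0,K)$ are independent. Let $A_n^\top$ be the rows of $A$, let $s_n=K_{nn}$, and let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros. Since $U^\top\Sigma_\perp=0$, we have $k_i\le\|\Sigma_\beta\|_2\bar\lambda_i^2$. Our error measure is
$$\Delta:=\sum_{i=1}^Mk_i^2\ \le\ \|\Sigma_\beta\|_2^2\sum_{i=1}^M\bar\lambda_i^4 .$$

Dropping $z$ biases each fitted response, an effect familiar from mixed models (Zeger et al., 1988). These biases can accumulate over observations. We remove them by using $\bar\psi_n(a)=\mathbb E\,\psi_n(a+\sqrt{s_n}G)$, where $G\sim\mathcal N(0,1)$. Write $\pi$ for the exact marginal posterior of $\gamma$. We approximate $\pi$ and $\mu$ by
$$q(\gamma)\propto\exp\Big\{-\tfrac12\|\gamma\|^2+Y^\top A\gamma-\sum_n\bar\psi_n(A_n^\top\gamma)\Big\},\qquad \hat\mu=\Sigma_\beta X^\top\big(Y-\mathbb E_q\bar\psi'(A\gamma)\big).$$
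The density $q$ is the averaged log-likelihood approximation used by Hensman et al. (2015) and Constantine et al. (2016). The formula for $\hat\mu$ is a posterior-mean version of dual recovery.

Suppose, as for LR-GLM, that products with $\Sigma_\beta$ cost $O(D)$. Forming $A$ and all $s_n=x_n^\top\Sigma_\beta x_n-\|A_n\|^2$ then costs $O(NDM)$. Evaluating the unnormalized $\log q$ or its gradient costs $O(NM)$ plus $N$ one-dimensional Gaussian integrals. The last product in $\hat\mu$ costs $O(ND)$.

## 4 Conjugate Gaussian regression

The conjugate case shows what to expect. Take unit noise variance, $\Sigma_\beta=I$, and $U$ from the SVD. Smoothing adds a constant to $\psi_n$, and $q=\pi$.

Let $\bar y_i\sim\mathcal N(0,1+\bar\lambda_i^2)$ be the component of $Y$ along the $i$th discarded left singular vector. The matching coordinate of $\mu$ is $\bar\lambda_i\bar y_i/(1+\bar\lambda_i^2)$. The LR-GLM mean $\tilde\mu$ sets it to zero, whereas $\hat\mu$ sets it to $\bar\lambda_i\bar y_i$. Hence
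$$\mathbb E\|\tilde\mu-\mu\|^2=\sum_i\frac{\bar\lambda_i^2}{1+\bar\lambda_i^2},\qquad \mathbb E\|\hat\mu-\mu\|^2=\sum_i\frac{\bar\lambda_i^6}{1+\bar\lambda_i^2}.$$
So recovery helps when $\bar\lambda_1<1$. The error summed over all coefficients grows with the tail, but the error in any one direction does not. Here this happens because the posterior factorizes along singular vectors. Other GLMs have no such factorization, and every discarded direction can influence every retained one.

## 5 Non-conjugate GLMs

### 5.1 Accuracy of the approximation

Unsubscripted expectations are over the joint model for $(\beta,Y)$, with $X$ fixed. Proofs are in the Appendix.

**Theorem 5.1 (Main result).** *For every design,*
$$\mathbb E\,\mathrm{TV}(\pi,q)^2\le\Delta. \tag{1}$$
*For each $b\ge1$ there is a constant $C_b$, depending only on $b$, such that if $\max_ns_n\le b$, then*
$$\mathbb E\,\mathrm{KL}(\pi\,\|\,q)\le C_b\Delta, \tag{2}$$
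$$\mathbb E\big[(\hat\mu-\mu)(\hat\mu-\mu)^\top\big]\preceq C_b(1+k_1)\Delta\,\Sigma_\beta, \tag{3}$$
$$\mathbb E\|\Sigma_\beta^{-1/2}(\hat\mu-\mu)\|^2\le C_b(1+k_1)\Delta+2k_1\sum_ik_i^2. \tag{4}$$

Since $s_n\le k_1$, the constant is absolute when $\|\Sigma_\beta\|_2\bar\lambda_1^2\le1$. With $\Sigma_\beta=I$, the posterior mean of each of the $D$ coefficients then has root-mean-square error $O(\bar\lambda_1^2\sqrt M)$. The corresponding LR-GLM bound for the mode in logistic regression is $\bar\lambda_1\sqrt N$. Section 4 shows that the last term of (4) has the right order for a flat tail with $k_1\le1$.

**Corollary 5.2.** *If $\max_ns_n\le b$, then $\mathbb E\,W_2(\pi,q)^2\le2C_b\Delta$.*

The Wasserstein distance $W_2$ bounds the error in the mean and standard deviation of every unit linear functional of $\gamma$. To obtain the joint posterior of $j$ prespecified coefficients, add their coordinate vectors to the span of $U$. This increases $M$ by at most $j$ and increases no $\bar\lambda_i$.

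**Remark 5.3.** The theorem needs no lower bound on $\psi_n''$ and no approximate normality of $\pi$. The proof of (2) bounds a quantity resembling a log-likelihood ratio statistic with $M$ parameters. For logistic regression, the usual statistic has worst-case order $M\log(eN/M)$ when $N\ge M\ge3$ (Chardon et al., 2026). Most of our work goes into avoiding such a logarithm.

The gain in order, though not the freedom from $N$, persists for arbitrary responses.

**Theorem 5.4 (Every data set).** *For any $Y$, let $\rho=k_1\,\mathbb E[\|Y-\psi'(X\beta)\|^2\mid Y]^{1/2}+5\|s\|_2$. Then*
$$\mathrm{KL}(\pi\,\|\,q)\le\rho^2/2\qquad\text{and}\qquad\|\Sigma_\beta^{-1/2}(\hat\mu-\mu)\|\le(1+2\sqrt{k_1})\rho .$$
*For logistic regression, $\rho\le6k_1\sqrt N$.*

### 5.2 Lower bounds

The next result shows that $\Delta$ is the correct rate for each small discarded spectrum.

**Theorem 5.5 (Optimality).** *Consider logistic regression with $\Sigma_\beta=I$ and $U$ from the SVD. There is an absolute $c>0$ with the following property. For any $m\ge M$ and $c\ge\bar\lambda_1\ge\cdots\ge\bar\lambda_m\ge0$, there is a finite family of designs with these discarded singular values and with identical $U$, $XU$, $s$ and $X^\top X$. Any estimate $\hat\gamma$ and any distribution $q'$ computed from $Y$ and these four quantities satisfy*
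$$\max_X\mathbb E\|\hat\gamma-\mathbb E_\pi\gamma\|^2\ge c\Delta,\qquad\max_X\mathbb E\,\mathrm{KL}(\pi\,\|\,q')\ge c\Delta,$$
*where the maxima are over the family.*

A sharper analysis of the original method could not give Theorem 5.1.

**Proposition 5.6 (Failure without smoothing).** *Let $0<\bar\lambda<1$ and let $N$ be even. There is a logistic regression with a known offset, $\Sigma_\beta=I$, $M=1$, $\|X\|_2=1$ and $\bar\lambda_1=\bar\lambda$, in which the LR-GLM posterior mean $\tilde\mu$ satisfies*
$$\mathbb E|U^\top(\tilde\mu-\mu)|\ge c\bar\lambda^2\sqrt N-2,\qquad\text{while}\qquad\mathbb E|U^\top(\hat\mu-\mu)|\le C\bar\lambda^2 .$$
*Here $c,C>0$ are absolute constants.*

### 5.3 Choosing $M$, and limitations

**Choosing $M$.** A truncated SVD of rank $2M$ suffices to bound $\Delta$, before any response is observed. For example, suppose that $\Sigma_\beta=I$, $D\ge N$, and the $i$th squared singular value of $X$ is $N/i^2$ for $i\le N$. The trace bound is small only if $M$ is of order $N$, and $N\bar\lambda_1^2\ge1$ for all $M<N$. In contrast, (1)–(4) reach any fixed accuracy with $M$ of order $N^{2/3}$.

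**Limitations.** Theorem 5.1 assumes a correctly specified model. Our proof gives a very large $C_b$, so (1) is the bound to use numerically. The results exclude quadrature and Monte Carlo error, and we report no experiments. Unlike the mode bound of Trippe et al., they do not cover non-Gaussian priors, non-canonical links or unbounded variance functions.

## References

- Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Bobkov, S. and Ledoux, M. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- Burt, D., Rasmussen, C., and van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- Catoni, O. *PAC-Bayesian Supervised Classification.* IMS, 2007.
- Chardon, H., Pathak, R., and Zhivotovskiy, N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
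- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Constantine, P., Kent, C., and Bui-Thanh, T. Accelerating Markov chain Monte Carlo with active subspaces. *SIAM J. Sci. Comput.*, 2016.
- Cordero-Erausquin, D. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*, 2017.
- Cui, T. and Tong, X. A unified performance analysis of likelihood-informed subspace methods. *Bernoulli*, 2022.
- Cui, T. and Zahm, O. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems*, 2021.
- Gentil, I. From the Prékopa–Leindler inequality to modified logarithmic Sobolev inequality. *Ann. Fac. Sci. Toulouse*, 2008.
- Hensman, J., Matthews, A., Filippone, M., and Ghahramani, Z. MCMC for variationally sparse Gaussian processes. *NeurIPS*, 2015.
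- Lacotte, J. and Pilanci, M. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. *IEEE Trans. Inf. Theory*, 2022.
- Lie, H. C., Scheffels, J., and Ullmann, E. Error bounds for approximate posteriors from likelihood-informed reduced-order models. arXiv:2606.00274, 2026.
- Liu, S., Ayoub, A., Sentenac, F., Tan, X., and Szepesvári, C. Almost free: self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112, 2024.
- Raginsky, M. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 2016.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Spantini, A., Solonen, A., Cui, T., Martin, J., Tenorio, L., and Marzouk, Y. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 2015.
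- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Trippe, B., Huggins, J., Agrawal, R., and Broderick, T. LR-GLM: high-dimensional Bayesian inference using low-rank data approximations. *ICML*, 2019.
- Zahm, O., Cui, T., Law, K., Spantini, A., and Marzouk, Y. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 2022.
- Zeger, S., Liang, K.-Y., and Albert, P. Models for longitudinal data: a generalized estimating equation approach. *Biometrics*, 1988.
- Zhang, L., Mahdavi, M., Jin, R., Yang, T., and Zhu, S. Random projections for classification: a recovery approach. *IEEE Trans. Inf. Theory*, 2014.

## A Preliminary results

### A.1 Known inequalities

Write $\mathrm{Ent}\,f=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$. For $u\sim\nu_0=\mathcal N(0,K')$ with $K'\preceq kI$, the Poincaré, log-Sobolev and Talagrand inequalities state that
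$$\mathrm{Var}\,f\le\mathbb E\,\nabla f^\top K'\nabla f,\qquad\mathrm{Ent}\,f\le\frac k2\,\mathbb E\frac{\|\nabla f\|^2}f,\qquad W_2(\nu,\nu_0)^2\le2k\,\mathrm{KL}(\nu\|\nu_0).$$
A 1-strongly log-concave vector $u$ satisfies $\mathbb Ee^{v^\top(u-\mathbb Eu)}\le e^{\|v\|^2/2}$. For $q\propto e^{-V}$ with $\nabla^2V\succ0$, the Brascamp–Lieb inequality is $\mathrm{Var}_qf\le\mathbb E_q\nabla f^\top(\nabla^2V)^{-1}\nabla f$. See Bakry et al. (2014) for these facts.

Suppose that $\pi$ and $q\propto e^{-V}$ have smooth, strongly convex potentials with bounded Hessians. Let $\mathcal B(u,v)=V(u)-V(v)-\nabla V(v)^\top(u-v)$. Then
$$\inf_{\gamma\sim\pi,\ \gamma'\sim q}\mathbb E\,\mathcal B(\gamma,\gamma')\ \le\ \mathrm{KL}(\pi\|q)\ \le\ \mathbb E_\pi\sup_h\Big\{-h^\top\nabla\log\frac\pi q(\gamma)-\mathcal B(\gamma+h,\gamma)\Big\}, \tag{5}$$
where the infimum is over couplings. The left inequality is in Cordero-Erausquin (2017) and the right is in Gentil (2008); both build on Bobkov & Ledoux (2000). Our $\pi$ and $q$ qualify, since their potentials have Hessians between $I_M$ and $I_M+A^\top A$. For $\pi$, the lower bound follows from Prékopa's theorem.

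### A.2 Bounded variance implies self-concordance

The following property is standard for logistic regression (Bach, 2010). Liu et al. (2024) prove a version for sub-Gaussian base measures, with a factor that grows with the parameter.

**Lemma A.1.** *We have $|\psi_n'''|\le5\psi_n''$. Consequently $0<\bar\psi_n''\le1$ and $\bar\psi_n''(a+u)\le e^{5|u|}\bar\psi_n''(a)$ for all $a,u$.*

*Proof.* Let $Z$ be the centered response at natural parameter $a$, so that $v:=\mathbb EZ^2=\psi_n''(a)$ and $\mathbb EZ^3=\psi_n'''(a)$. The function $\Lambda(t)=\log\mathbb Ee^{tZ}$ has $\Lambda(0)=\Lambda'(0)=0$ and $0<\Lambda''\le1$. Choose $t>0$ with $\Lambda(t)=1$. Then $t\ge\sqrt2$ and $\Lambda'(t)^2=2\int_0^t\Lambda'\Lambda''\le2$.

Thus $\Lambda(t+u)\le1+\sqrt2u+u^2/2$ for $u\ge0$, and a Chernoff bound gives
$$\mathbb E[e^{tZ};Z>4]\le e^{1-(4-\sqrt2)^2/2}\le1/10 .$$
Since $(e^{tx}-1-tx)/x^2$ increases in $x$,
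$$e-1=\mathbb E[e^{tZ}-1-tZ]\le ve^{4t}/16+1/10,$$
so $e^{-4t}\le v/25$. Also $x^3e^{-tx}$ decreases on $[4,\infty)$. Hence $\mathbb EZ^3\le4v+64e^{-4t}/10\le5v$. The same argument applies to $-Z$. Averaging gives $|\bar\psi_n'''|\le5\bar\psi_n''$, and the last claim follows by integration. ∎

### A.3 The score error

Given $\gamma$, put $a=A\gamma$, $w_n=\bar\psi_n''(a_n)$, $W=\mathrm{diag}(w)$, and
$$\zeta=\mathbb E[z\mid\gamma,Y],\qquad r=\mathbb E[\psi'(a+z)\mid\gamma,Y]-\bar\psi'(a).$$
Differentiating the marginal likelihood gives $\nabla\log(\pi/q)=-A^\top r$.

**Lemma A.2.** *We have $\mathrm{Var}(z_n\mid\gamma,Y)\le s_n$, and $r_n=\bar\psi_n'(a_n+t_n)-\bar\psi_n'(a_n)$ for some $t_n$ with $|t_n-\zeta_n|\le5s_n$.*

*Proof.* By Lemma A.1, $\psi_n'(x)$ is an increasing concave function of $e^{5x}$. Suppose that $Z$ has mean $m$ and that $\mathbb Ee^{u(Z-m)}\le e^{u^2s_n/2}$ for all $u$. Jensen's inequality gives $\mathbb E\psi_n'(Z)\le\psi_n'(m+5s_n/2)$. Symmetrically, $\mathbb E\psi_n'(Z)\ge\psi_n'(m-5s_n/2)$.

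Write $z=K^{1/2}G$ with $G$ standard normal. Given $(\gamma,Y)$, the vector $G$ is 1-strongly log-concave. So $Z=a_n+z_n$ satisfies the hypothesis conditionally, which also proves the variance bound. A Gaussian with variance $s_n$ satisfies the hypothesis too. Therefore
$$\mathbb E[\psi_n'(a_n+z_n)\mid\gamma,Y]\le\psi_n'(a_n+\zeta_n+5s_n/2)\le\bar\psi_n'(a_n+\zeta_n+5s_n).$$
The lower bound is symmetric, and the intermediate value theorem supplies $t_n$. ∎

Define
$$g_n(x)=\int_0^x\big[\bar\psi_n'(a_n+t_n)-\bar\psi_n'(a_n+u)\big]du,\qquad H_n(x)=\int_0^xu\,\bar\psi_n''(a_n+u)\,du .$$
Each $g_n$ is concave, with $g_n(0)=0$ and maximum $g_n(t_n)=H_n(t_n)\le t_n^2/2$. The right inequality of (5) becomes
$$\mathrm{KL}(\pi\|q)\le\mathbb E_\pi J,\qquad J:=\max_{h\in\mathbb R^M}\Big\{\sum_ng_n(A_n^\top h)-\tfrac12\|h\|^2\Big\}\le\tfrac12\|t\|^2. \tag{6}$$

### A.4 From divergence to means

Set $m=\mathbb E_q\gamma-\mathbb E_\pi\gamma$, $u_0=\mathbb E_\pi\bar\psi'(A\gamma)-\mathbb E_q\bar\psi'(A\gamma)$ and $\bar r=\mathbb E_\pi r$. Since $0<\bar\psi_n''\le1$,
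$$\mathcal B(\gamma,\gamma')\ge\tfrac12\|\gamma-\gamma'\|^2+\tfrac12\|\bar\psi'(A\gamma)-\bar\psi'(A\gamma')\|^2 .$$
The left inequality of (5) therefore gives
$$W_2(\pi,q)^2\le2\,\mathrm{KL}(\pi\|q),\qquad\|m\|^2+\|u_0\|^2\le2\,\mathrm{KL}(\pi\|q). \tag{7}$$

The scores of the full posterior, of $\pi$ and of $q$ have mean zero under their respective laws. It follows that $\hat\mu-\mu=\Sigma_\beta X^\top(u_0+\bar r)$ and $m=A^\top(u_0+\bar r)$. Consequently
$$\hat\mu-\mu=\Gamma m+\Sigma_\perp X^\top(u_0+\bar r),\qquad\|\Sigma_\beta^{-1/2}(\hat\mu-\mu)\|^2=\|m\|^2+\|K^{1/2}(u_0+\bar r)\|^2 .$$
Put $\kappa=\{2\max(1,k_1)\mathrm{KL}(\pi\|q)\}^{1/2}$. By (7), the triangle inequality and Cauchy–Schwarz, for every $v\in\mathbb R^D$,
$$\|\Sigma_\beta^{-1/2}(\hat\mu-\mu)\|\le\kappa+\|K^{1/2}\bar r\|,\qquad|v^\top(\hat\mu-\mu)|\le\kappa\sqrt{v^\top\Sigma_\beta v}+|v^\top\Sigma_\perp X^\top\bar r|. \tag{8}$$

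### A.5 Proof of Theorem 5.4

Gaussian integration by parts gives $\zeta=K\,\mathbb E[Y-\psi'(X\beta)\mid\gamma,Y]$. Lemma A.2 then yields $(\mathbb E_\pi\|t\|^2)^{1/2}\le\rho$. The first claim follows from (6), and the second follows from (8) and $|r_n|\le|t_n|$. For logistic regression, use $|y_n-\psi_n'|\le1$ and $s_n\le k_1$. ∎

## B Proof of Theorem 5.1 and Corollary 5.2

Drawing $Y$ from the model and then $\gamma$ from $\pi$ reproduces the joint law of $(\gamma,Y)$. We may therefore prove bounds for each fixed $\gamma$ and then average. In the estimates on $r$ and $J$ below, $\gamma$ is fixed, so $a$ and $w$ are constants.

If $\Delta=0$, then $K=0$ and all errors vanish. Otherwise set $\delta=\Delta/M\ge k_{M+1}^2$ and $\delta_1=\min(\delta,1)$. Split $K=K^{(1)}+K^{(2)}$ spectrally, with the top $M$ eigenvalues in $K^{(1)}$. Split $z=z^{(1)}+z^{(2)}$ and $s=s^{(1)}+s^{(2)}$ accordingly.

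We call $\omega$ a *message* if it is generated from $Y$ and independent randomness. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

### B.1 The responses reveal little about weak directions

The first two parts of the next lemma are strong data processing inequalities. See Raginsky (2016) for the general connection between these and Sobolev inequalities.

**Lemma B.1.** *Let $u\sim\mathcal N(0,K')$ with $K'\preceq kI$, and let $Y$ have natural parameter $a'+u$ for a fixed $a'$. Then:*

1. $\mathrm{Var}\,\mathbb E[\Phi(u)\mid Y]\le k\,\mathrm{Var}\,\Phi(u)$ *for every square-integrable $\Phi$;*
2. $\mathrm I(u;\omega)\le k\,\mathrm I(Y;\omega)$ *for every message $\omega$;*
3. $\mathrm I(u;Y)\le\mathrm{tr}(K')/2$.

*Proof.* For bounded $f$, the function $\varphi(u)=\mathbb E[f(Y)\mid u]$ has gradient $\mathrm{Cov}(f(Y),Y\mid u)$. Since $\mathrm{Cov}(Y\mid u)\preceq I$, we have $\|\nabla\varphi\|^2\le\mathrm{Var}(f\mid u)$. Poincaré's inequality gives $\mathrm{Var}\,\varphi\le k\,\mathrm{Var}f$. Part 1 follows because the two conditional expectation operators are adjoint.

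Now let $f$ also be bounded below by a positive constant. Given $u$, the centered response vector has log moment generating function at most $\|\cdot\|^2/2$. The variational formula for entropy therefore gives $\|\nabla\varphi\|^2\le2\varphi\,\mathrm{Ent}(f\mid u)$. By the log-Sobolev inequality,
$$\mathrm{Ent}\,\varphi\le k\,\mathbb E\,\mathrm{Ent}(f\mid u)\le k\,\mathrm{Ent}f .$$
This extends to all densities $f$ by truncation. If $f$ is the density of $Y$ given $\omega$ relative to the law of $Y$, then $\varphi$ is the corresponding density for $u$. Averaging over $\omega$ proves part 2.

Finally, write $P_{a'}$ for the law of $Y$ at natural parameter $a'$. Then $\mathrm I(u;Y)\le\mathbb E\,\mathrm{KL}(P_{a'+u}\|P_{a'})\le\mathbb E\|u\|^2/2$. ∎

### B.2 Proof of (1)

Let $Q=A(I_M+A^\top WA)^{-1}A^\top$, so that $Q\preceq W^{-1}$ and $\mathrm{tr}(QW)\le M$. By the Brascamp–Lieb inequality,
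$$\mathrm{TV}(\pi,q)^2\le1-\Big(\int\sqrt{\pi q}\Big)^2=\mathrm{Var}_q\sqrt{\pi/q}\le\tfrac14\mathbb E_\pi\,r^\top Qr .$$
It suffices to show that $\mathbb E\,r^\top Qr\le4\Delta$ for fixed $\gamma$.

Let $\Phi=\psi'(a+z)-\bar\psi'(a)$, which has mean zero by the definition of $\bar\psi$. Set $\Phi^{(1)}=\mathbb E[\Phi\mid z^{(1)}]$, $r^{(1)}=\mathbb E[\Phi^{(1)}\mid Y]$ and $r^{(2)}=r-r^{(1)}$.

For $r^{(2)}$, use Jensen's inequality, and then apply Lemma B.1(1) and Poincaré's inequality given $z^{(1)}$. For any $v$,
$$\mathbb E(v^\top r^{(2)})^2\le k_{M+1}\mathbb E\,\mathrm{Var}(v^\top\Phi\mid z^{(1)})\le k_{M+1}^2\sum_nv_n^2\,\mathbb E\psi_n''(a_n+z_n)^2\le\delta\,v^\top Wv .$$
Thus $\mathbb E\,r^{(2)\top}Qr^{(2)}\le\delta M=\Delta$.

For $r^{(1)}$, note that $\Phi_n^{(1)}=f(z_n^{(1)})$ with $0<f'\le1$ and $\mathbb Ef'(z_n^{(1)})=w_n$. So $\mathrm{Var}\,\Phi_n^{(1)}\le s_n^{(1)}w_n$. If $s_n^{(1)}=0$, then $r_n^{(1)}=0$. Otherwise let $K_n^{(1)}$ be the $n$th column of $K^{(1)}$ and set $u=z_n^{(1)}K_n^{(1)}/s_n^{(1)}$. This vector determines $z_n^{(1)}$, is independent of $z-u$, and has covariance of norm $\|K_n^{(1)}\|^2/s_n^{(1)}$. Jensen's inequality and Lemma B.1(1), given $z-u$, yield $\mathbb E(r_n^{(1)})^2\le\|K_n^{(1)}\|^2w_n$. Hence $\mathbb E\,r^{(1)\top}Qr^{(1)}\le\|K^{(1)}\|_F^2=\Delta$.

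The triangle inequality completes the proof. ∎

### B.3 Decoupling a message from the discarded directions

Following the idea of Russo & Zou (2016), we pay for data-dependent choices with mutual information. Put $\mathcal I_\omega=\mathrm I(Y;\omega)+M/2$.

**Lemma B.2.** *For every message $\omega$ there is a coupled $z'\sim\mathcal N(0,K)$, independent of $\omega$, with $\mathbb E\|z-z'\|^2\le2\delta\,\mathcal I_\omega$.*

*Proof.* Let $Z_1,\dots,Z_M$ be the components of $z^{(1)}$ along eigenvectors of $K$, and let $Z_{M+1}=z^{(2)}$. These are independent and mutually orthogonal. We couple them in order, as in Talagrand (1996). At step $i$, optimally couple the law of $Z_i$ given $(\omega,Z_{<i})$ with its prior law. Given $\omega$, the resulting $z'$ has law $\mathcal N(0,K)$. Talagrand's inequality gives
$$\mathbb E\|z-z'\|^2\le2\sum_{i\le M+1}k_i\,\mathrm I(Z_i;\omega\mid Z_{<i}).$$
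For $i\le M$, independence, data processing and Lemma B.1(3) give $\mathrm I(Z_i;\omega\mid Z_{<i})\le\mathrm I(Z_i;Y\mid z-Z_i)\le k_i/2$. Lemma B.1(2) and the Markov chain $z^{(1)}\to Y\to\omega$ give
$$\mathrm I(z^{(2)};\omega\mid z^{(1)})\le k_{M+1}\mathrm I(Y;\omega\mid z^{(1)})\le k_{M+1}\mathrm I(Y;\omega).$$
The total is at most $\Delta+2\delta\,\mathrm I(Y;\omega)$. ∎

From now on assume $\max_ns_n\le b$, and write $w(F)=\sum_{n\in F}w_n$. We have $\sum_n(s_n^{(1)})^2\le\Delta$ and $s_n^{(2)}\le\min(k_{M+1},b)$. So every index set $F$ satisfies
$$\sum_{n\in F}w_ns_n^2\le2\Delta+2b^2\delta_1w(F). \tag{9}$$

**Lemma B.3.** *Let an index set $F$ and a vector $v\in[-\tau,\tau]^N$ be functions of a message $\omega$. Then:*

1. $\mathbb E\sum_ng_n(v_n)\le C(\tau)\,\delta\,\mathcal I_\omega$;
2. $\mathbb E\sum_{n\in F}w_nt_n^2\le C(b)\,\delta\,(\mathbb Ew(F)+\mathcal I_\omega)$;
3. *for each $\varepsilon\in(0,1]$ there is $\tau_0=\tau_0(b,\varepsilon)\ge1$ such that $e_n:=H_n(t_n)\mathbf 1\{|t_n|>\tau_0\}$ satisfies*
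$$\mathbb E\sum_{n\in F}e_n\le\varepsilon\delta_1\mathbb Ew(F)+34\,\delta\,\mathcal I_\omega .$$

*Proof.* Take $z'$ from Lemma B.2 and put $d=z-z'$.

*Part 1.* By Lemma A.1, $g_n(v_n)\le r_nv_n-cw_nv_n^2$ with $c=e^{-5\tau}/2$. Because $z'$ is independent of $v$ and $|\psi_n'''|\le5$,
$$\begin{aligned}\mathbb E\,r_nv_n&=\mathbb E\,v_n\big[\psi_n'(a_n+z_n)-\psi_n'(a_n+z_n')\big]\\&\le\mathbb E\big[|v_n|\,\psi_n''(a_n+z_n')\,|d_n|+\tfrac52\tau d_n^2\big]\\&\le c\,\mathbb E\big[v_n^2\psi_n''(a_n+z_n')\big]+\big(\tfrac1{4c}+\tfrac52\tau\big)\mathbb Ed_n^2 .\end{aligned}$$
The first term in the last line equals $cw_n\mathbb Ev_n^2$. Summing over $n$ proves the claim.

*Part 2.* Let $\Theta=\mathbb E\sum_{n\in F}w_n\zeta_n^2<\infty$. Append to $\omega$ the variables $u_n=\mathbf 1\{n\in F\}(\sqrt{w_n}\zeta_n+\sqrt{2\delta}\,G_n)$, with independent standard normal $G_n$. This increases the mutual information by at most $\Theta/(4\delta)$. Let $z''$ be given by Lemma B.2 for the enlarged message. Since $w_n\le1$,
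$$\Theta=\mathbb E\sum_n\sqrt{w_n}u_n(z_n-z_n'')\le\tfrac12\mathbb E\sum_nw_nu_n^2+\tfrac12\mathbb E\|z-z''\|^2\le\frac\Theta2+\delta\,\mathbb Ew(F)+\delta\,\mathcal I_\omega+\frac\Theta4 .$$
Thus $\Theta\le4\delta(\mathbb Ew(F)+\mathcal I_\omega)$. Now use $t_n^2\le2\zeta_n^2+50s_n^2$, inequality (9), and $\Delta\le2\delta\,\mathcal I_\omega$.

*Part 3.* Take $\tau_0\ge14b$. For $x\ge0$ define the nondecreasing function
$$\chi_n(x)=x^2\min(1,w_ne^{5x})\,\mathbf 1\{x>\tau_0\}.$$
Lemma A.1 gives $e_n\le\chi_n(|t_n|)/2$. By Lemma A.2 and Chebyshev's inequality, $|z_n-t_n|\le5b+\sqrt{2b}\le\tau_0/2$ with probability at least $1/2$ given $Y$. If $|t_n|>\tau_0$, this event implies $2|z_n|\ge|t_n|$. Hence $e_n\le\mathbb E[\chi_n(2|z_n|)\mid Y]$. Moreover,
$$\chi_n(2|z_n|)\le\chi_n(4|d_n|)+\chi_n(4|z_n'|)\le16d_n^2+w_n\tau_0^{-2}(4z_n')^4e^{20|z_n'|}.$$
The set $F$ is independent of $z$ given $Y$, and it is independent of $z'$. Therefore
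$$\mathbb E\sum_{n\in F}e_n\le32\,\delta\,\mathcal I_\omega+C(b)\tau_0^{-2}\,\mathbb E\sum_{n\in F}w_ns_n^2 .$$
Apply (9), with $\tau_0$ large enough that $2b^2C(b)\tau_0^{-2}\le\varepsilon$. ∎

### B.4 Proof of (2) and Corollary 5.2

By (6), it suffices to show that $\mathbb EJ\le C_b\delta M$ for fixed $\gamma$. Inequality (6) also shows that $\mathbb EJ<\infty$. We will describe the maximizer by a message whose information is bounded in terms of $\mathbb EJ$ itself, and then solve the resulting inequality.

**Step 1: deterministic estimates.** Let $h$ be the maximizer in (6), and let $\xi=Ah$. Stationarity gives $\|h\|^2=\sum_n\xi_ng_n'(\xi_n)$, and $g_n(x)-xg_n'(x)=H_n(x)$. Thus
$$J=\tfrac12\|h\|^2+\sum_nH_n(\xi_n). \tag{10}$$
With $C_0=2e^5$, Lemma A.1 gives
$$w_n\min(x^2,1)\le C_0H_n(x),\qquad\bar\psi_n''(a_n+x)\le C_0\{w_n+H_n(x)\}. \tag{11}$$
For the first inequality, restrict the integral defining $H_n$ to $|u|\le1$. The second is immediate for $|x|\le1$. For $|x|>1$, restrict the integral to the unit interval ending at $x$.

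Fix $\tau_0$ from Lemma B.3(3) with $\varepsilon=1/(12C_0)$, and set $\tau=\tau_0+1+\tau_0^2e^{10\tau_0+5}$. Below, $C$ denotes constants that depend only on $b$.

Suppose that $|t_n|\le\tau_0$. Then $\max g_n\le w_nt_n^2e^{5\tau_0}$. For $|x|\ge\tau_0+1$, the function $g_n$ decreases away from the origin at rate at least $w_ne^{-5(\tau_0+1)}$, so $g_n(x)\le0$ for $|x|>\tau$. If instead $|t_n|>\tau_0$, then $\max g_n=e_n$. In both cases,
$$g_n(x)\le e_n\ \text{ for }|x|>\tau,\qquad g_n(x)\le e_n+Cw_n\min(t_n^2,1)\ \text{ for all }x. \tag{12}$$

**Step 2: the message.** Take $\theta\in(0,1/2]$ and $\eta\in(0,1/\theta]$, to be chosen later. Let $S=\{n:|\xi_n|>\tau\}$. By (10) and (11), $w(S)\le C_0J$.

Given $Y$, form a set $T$ by including each $n\notin S$ independently with probability $\theta w_n$. Set
$$P=I_M+\theta^{-1}\sum_{n\in T}A_nA_n^\top,\qquad h'\sim\mathcal N(h,\eta P^{-1}),\qquad\omega=(T,h').$$
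The Gaussian perturbation is a standard PAC-Bayesian device (Catoni, 2007).

Consider the reference law that includes every $n$ in $T$ independently with probability $\theta w_n$ and then draws $h'\sim\mathcal N(0,\eta P^{-1})$. This law does not depend on $Y$, so the expected divergence from it bounds the mutual information:
$$\mathrm I(Y;\omega)\le\mathbb E\Big[\sum_{n\in S}\log\frac1{1-\theta w_n}+\frac1{2\eta}\Big(\|h\|^2+\sum_{n\notin S}w_n\xi_n^2\Big)\Big]\le C\Big(\theta+\frac1\eta\Big)\mathbb EJ. \tag{13}$$
The last step uses (10) and (11).

**Step 3: few rows are poorly described.** Let $\ell_n=A_n^\top P^{-1}A_n$ and $R=\{n:\ell_n>\theta\}$. We adapt the leave-one-out argument of Cohen et al. (2015).

Define $\ell_n^-\ge\ell_n$ in the same way as $\ell_n$, but using $T\setminus\{n\}$. Given $Y$, it is independent of the event $\{n\in T\}$. On that event the Sherman–Morrison formula gives $\ell_n=\ell_n^-/(1+\ell_n^-/\theta)\ge\min(\ell_n^-,\theta)/2$. Also $\theta^{-1}\sum_{n\in T}\ell_n=\mathrm{tr}(I_M-P^{-1})\le M$. Taking expectations yields $\mathbb E\sum_{n\notin S}w_n\min(\ell_n,\theta)\le2M$. Consequently
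$$\mathbb Ew(R\setminus S)\le2M/\theta,\qquad\mathbb E\sum_{n\notin R}w_n\ell_n\le2M+C_0\theta\,\mathbb EJ. \tag{14}$$

Let $\xi'=Ah'$ and $F=R\cup\{n:|\xi_n'|>\tau\}$. Both $R$ and $F$ are functions of $\omega$. Given $(Y,T)$, we have $\xi_n'-\xi_n\sim\mathcal N(0,\eta\ell_n)$. Since $\tau\ge2$, the conditional probability that $|\xi_n'|>\tau$ is at most $\mathbf 1\{|\xi_n|>1\}+\eta\ell_n$. Using (10), (11), (14) and $\eta\theta\le1$, we obtain
$$\mathbb Ew(F)\le3C_0\,\mathbb EJ+4M/\theta. \tag{15}$$

**Step 4: replacing the maximizer by its description.** For $n\notin R$ we have $\eta\ell_n\le1$. Taylor's theorem, Lemma A.1 and (11) then give
$$g_n(\xi_n)-\mathbb E[g_n(\xi_n')\mid Y,T]\le C\eta\ell_n\{w_n+H_n(\xi_n)\}.$$
By (10) and (14), the expected sum of these terms over $n\notin R$ is at most $C\eta(M+\theta\,\mathbb EJ)$.

Start from $J\le\sum_ng_n(\xi_n)$ and make this replacement outside $R$. Apply (12) at $\xi_n$ for $n\in R$, and at $\xi_n'$ for $n\in F\setminus R$. With $v_n=\xi_n'\mathbf 1\{n\notin F\}$, this yields
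$$\mathbb EJ\le C\eta(M+\theta\,\mathbb EJ)+\mathbb E\sum_ng_n(v_n)+\mathbb E\sum_{n\in F}e_n+\Xi,$$
where $\Xi=C\,\mathbb E\sum_{n\in R\setminus S}w_n\min(t_n^2,1)$.

By Lemma B.3(1), Lemma B.3(3) and (15), the two middle terms total at most
$$\tfrac14\mathbb EJ+C\delta_1M/\theta+C\delta\,\mathcal I_\omega. \tag{16}$$
The term $\Xi$ also has a bound of the form (16). Indeed, Lemma B.3(2) and (15) give $\Xi\le C_2\delta(\mathbb EJ+M/\theta+\mathcal I_\omega)$ for some $C_2=C_2(b)\ge1$. This suffices if $\delta\le1/(4C_2)$. Otherwise (14) gives $\Xi\le CM/\theta\le4C_2C\delta_1M/\theta$.

**Step 5: choosing the parameters.** Combining these bounds with (13) gives
$$\tfrac12\mathbb EJ\le C_1\Big(\eta+\delta+\frac{\delta_1}\theta\Big)M+C_1\Big(\eta\theta+\delta\theta+\frac\delta\eta\Big)\mathbb EJ,$$
where $C_1\ge1$ depends only on $b$. Choose
$$\eta=12C_1\delta,\qquad\theta=\frac1{144C_1^2\max(1,\delta)}.$$
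These values are admissible, and they make the last term at most $\mathbb EJ/4$. Since $\delta_1\max(1,\delta)=\delta$, we conclude that $\mathbb EJ\le C_b\delta M$. This proves (2). Corollary 5.2 follows from (7). ∎

### B.5 Proof of (3) and (4)

Let $W_z=\mathrm{diag}(\psi_n''(a_n+z_n))$. For fixed $\gamma$, Lemma B.1(1) and Poincaré's inequality give
$$\mathbb E\,rr^\top\preceq k_1\mathrm{Cov}(\psi'(a+z))\preceq k_1\mathbb E[W_zKW_z]\preceq k_1^2I .$$
The entries of $W_z$ lie in $[0,1]$, so $\mathrm{tr}(KW_zKW_z)\le\|K\|_F^2$. Averaging over $\gamma$ and using Jensen's inequality,
$$\mathbb E\|K^{1/2}\bar r\|^2\le k_1\sum_ik_i^2,\qquad\mathbb E(v^\top\Sigma_\perp X^\top\bar r)^2\le k_1^2\|X\Sigma_\perp v\|^2\le k_1^3\,v^\top\Sigma_\beta v .$$
Substitute these bounds and (2) into (8), note that $k_1^3\le k_1\Delta$, and enlarge $C_b$. ∎

## C Proofs of the lower bounds

Write $\sigma(x)=1/(1+e^{-x})$. Below, $c$ denotes positive absolute constants.

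### C.1 Proof of Theorem 5.5

Define
$$\alpha=(1,1,2,2)^\top,\qquad d_0=(2,2,-1,-1)^\top/\sqrt{10},\qquad d_1=(2,-2,1,-1)^\top/\sqrt{10}.$$
Both $d_0$ and $d_1$ are unit vectors orthogonal to $\alpha$, and their entries have equal squares. For $\epsilon\in\{0,1\}^M$, let $X_\epsilon$ be block diagonal. Its $j$th block is the $4\times2$ matrix $[\alpha,\ \bar\lambda_jd_{\epsilon_j}]$ for $j\le M$, and the scalar $\bar\lambda_j$ for $M<j\le m$. These designs have the required spectrum and share $U$, $XU$, $s$ and $X^\top X$. Also $k_j=\bar\lambda_j^2$, and the posterior factorizes over blocks.

Fix a block $j\le M$, write $\gamma$ for its retained coordinate, and consider the response $y=(1,1,0,0)^\top$. Let $\mathcal L:\mathbb R^4\to(0,1)$ be the likelihood of $y$ as a function of the linear predictors. All its derivatives are bounded. Hence, for $i\in\{0,1\}$ and uniformly in $\gamma$,
$$\mathbb E\,\mathcal L(\alpha\gamma+\sqrt{k_j}\,d_iG)=\mathcal L(\alpha\gamma)\Big[1+\frac{k_j}2\Big\{\big(d_i^\top(y-\sigma(\alpha\gamma))\big)^2-\sum_nd_{i,n}^2\sigma'(\alpha_n\gamma)\Big\}\Big]+O(k_j^2).$$
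The sum does not depend on $i$. The square is zero for $i=1$. For $i=0$ it equals $\chi(\gamma)^2/10$, where
$$\chi(\gamma)=4-4\sigma(\gamma)+2\sigma(2\gamma).$$
This function is positive and strictly decreasing, since $\chi'(\gamma)=4\sigma'(2\gamma)-4\sigma'(\gamma)<0$ for $\gamma\ne0$.

Take $f(\gamma)=\gamma$ or $f(\gamma)=\tanh\gamma$. The posterior expectations of $f$ under $i=0$ and $i=1$ differ by $(k_j/20)\,\mathrm{Cov}(f,\chi^2)+O(k_j^2)$. The covariance is taken under the posterior with $k_j=0$, and it is a strictly negative constant. So for small $k_j$ the two posteriors differ by at least $ck_j$, both in mean and in total variation. The response $y$ has probability at least $c$ under both designs.

Now draw $\epsilon$ uniformly, so that the blocks are independent. The event that block $j$ has response $Y^{(j)}=y$ has probability at least $c$. On this event, each value of $\epsilon_j$ has conditional probability at least $c$ given $Y$. Every estimate therefore has mean squared error at least $ck_j^2$ for the $j$th coordinate of $\mathbb E_\pi\gamma$. Summing over $j$ proves the first claim.

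For the second claim, averaging over $\epsilon$ and applying Pinsker's inequality give
$$\mathbb E\,\mathrm{KL}(\pi\|q')\ge\mathrm I(\epsilon;\gamma\mid Y)=\sum_{j\le M}\mathrm I(\epsilon_j;\gamma_j\mid Y^{(j)})\ge c\sum_{j\le M}k_j^2 .$$
The maximum over designs is at least this average. ∎

### C.2 Proof of Proposition 5.6

Let $\mathbb P(y_n=1\mid\beta)=\sigma(1+x_n^\top\beta)$. The first column of $X$ has all entries equal to $N^{-1/2}$. For each $i\le N/2$, add a column with entries $\bar\lambda/\sqrt2$ and $-\bar\lambda/\sqrt2$ in rows $2i-1$ and $2i$, and zeros elsewhere. The columns are orthogonal, so $U$ is the first coordinate vector and $\Delta=\bar\lambda^4$. The bound for $\hat\mu$ follows from (3).

Each $x_n^\top\beta$ has variance $v=\bar\lambda^2/2+1/N\le1$. The function $\sigma(1+u)+\sigma(1-u)$ strictly decreases for $u>0$, and $\sigma''(1)<0$. So $\{\sigma(1)-\mathbb E\sigma(1+\sqrt vG)\}/v$ is positive and continuous on $(0,1]$, with a positive limit at zero. It follows that $\sigma(1)-\mathbb Ey_n\ge c\bar\lambda^2$.

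Let $\tilde p\propto e^{-V}$ be the LR-GLM posterior of $\gamma$. Then $1\le V''\le5/4$, and $V'(0)=N^{-1/2}\sum_n(\sigma(1)-y_n)$ has expectation at least $c\bar\lambda^2\sqrt N$. Since $\mathbb E_{\tilde p}V'=0$ and $\mathrm{Var}_{\tilde p}\,\gamma\le1$,
$$|V'(0)|\le\tfrac54\mathbb E_{\tilde p}|\gamma|\le\tfrac54\big(|U^\top\tilde\mu|+1\big).$$
Hence $\mathbb E|U^\top\tilde\mu|\ge c\bar\lambda^2\sqrt N-1$. Finally, $\mathbb E|U^\top\mu|\le\mathbb E|\gamma|\le1$. ∎
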